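\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title{Optimal Non-Submodular Maximization on Matroids\\via the Spectrum of the Primal Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal curvature $\nabla_f(i,j\mid S)$ of Smith and Thai is the factor by which adding $j$ to $S$ changes the marginal gain of $i$. For fixed $S$, the numbers $\nabla_f(i,j\mid S)-1$ form a matrix with real eigenvalues. We ask how well a monotone function can be maximized when these eigenvalues are at most $\eta$, and we determine the answer for every $\eta$.

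For $\eta<1$, the optimal polynomial-time ratio under a matroid constraint is $1-\eta$. For rank $k$ it is $(1+o(1))/\ln k$ at $\eta=1$, and $\Theta(k^{1-\eta})$ for $\eta>1$, where we also find the leading constant. A copositive form of the condition admits all submodular functions. For it the optimal ratio is $1-e^{-(1-\eta)}$ when $\eta<1$, and is unchanged when $\eta\ge1$. Improving any of these ratios takes $n^{\Omega(k)}$ value queries on $n$ elements, even on uniform matroids. The main step is a rounding inequality that holds on every matroid without submodularity.
\end{abstract}

\section{Introduction}
A monotone submodular function can be maximized to within $1-1/e$, by the greedy algorithm on a uniform matroid \cite{NWF} and by its continuous version on any matroid \cite{CCPV}. The hypothesis is convenient because it is local: one checks only that adding a single element never raises the gain of another.

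Many objectives fail this check. Suppose that each member of a team has a value $w_i$, and that a pair earns a bonus $w_{ij}\ge0$ when both are chosen. Any positive bonus breaks submodularity. Bonuses that dominate the individual values turn the problem into densest $k$-subgraph. A useful measure of non-submodularity should tell us where, between these cases, good approximation ends.

Smith and Thai \cite{ST} measure the effect of one element on another by the \emph{primal curvature}. Their ratio for the greedy algorithm depends on products of up to $k$ primal curvatures. Bounding every factor by the worst one gives an exponentially small ratio, and they argue that the products should often behave much better. They leave the products to be estimated for each application.

We therefore ask which local condition on the primal curvature controls these products, and what ratio it permits. Our starting point is that the primal curvatures at a set form a matrix that is self-adjoint with respect to the marginal gains. Its largest eigenvalue $\eta$ turns out to determine the optimal ratio, with a threshold at $\eta=1$ (Table~\ref{tab}).

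\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $\eta<1$ & $\eta=1$ & $\eta>1$\\
\midrule
Spectral curvature at most $\eta$ & $1-\eta$ & $1/\ln k$ & $(\eta-1)\big/\binom{k+\eta-1}{k}$\\[3pt]
Copositive curvature at most $\eta$ & $1-e^{-(1-\eta)}$ & $1/\ln k$ & $(\eta-1)\big/\binom{k+\eta-1}{k}$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Optimal ratios for large rank $k$, up to a factor $1\pm\epsilon$. The algorithms apply to all matroids, and the lower bounds hold on uniform matroids.}
\end{table}

Section~\ref{sec:prelim} reviews earlier ratios. We then define the two classes and bound the products of curvatures (Sec.~\ref{sec:local}), build a relaxation (Sec.~\ref{sec:relax}), round it (Sec.~\ref{sec:round}), and prove matching lower bounds (Sec.~\ref{sec:hard}). Section~\ref{sec:end} lists what remains open.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
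\item A sharp bound on the joint gain of a set in terms of the spectrum of the primal curvature.
\item A relaxation that is concave under the spectral condition and can be rounded without loss on every matroid. This gives the ratios of Table~\ref{tab} (Theorem~\ref{thm:main}).
\item A proof that each of these ratios is optimal (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Background \& Related Work}\label{sec:prelim}
Throughout, $|X|=n$ and $f:2^X\to\R$ is monotone non-decreasing with $f(\emptyset)=0$. We write $f_i(S)=f(S+i)-f(S)$ and, for $i\ne j$,
\[f_{ij}(S)=f_i(S+j)-f_i(S).\]
This is symmetric in $i,j$, and vanishes if either lies in $S$. For a vector $y$, put $y(A)=\sum_{i\in A}y_i$.

\subsubsection{Matroids \& Rounding}
The base polytope $P$ of a rank-$k$ matroid $\cM$ is the convex hull of the indicator vectors $\one_B$ of its bases. It consists of the $y\ge0$ with $y(X)=k$ and $y(A)\le\rk(A)$ for all $A$. The multilinear extension of $f$ is $F(x)=\E f(R_x)$, where $R_x$ contains each $i$ independently with probability $x_i$. Pipage rounding turns $y\in P$ into a base of expected value at least $F(y)$ \cite{CCPV}. Its analysis requires $f_{ij}\le0$, so it is unavailable here.

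\subsubsection{Weak Submodularity}
A function is \emph{$\gamma$-weakly submodular} if $\sum_{i\in T}f_i(S)\ge\gamma\,(f(S\cup T)-f(S))$ for all $S,T$. On uniform matroids the greedy algorithm then has ratio $1-e^{-\gamma}$ \cite{DK}, which is optimal \cite{HFWK}. On general matroids, Chen et al.\ \cite{CFK} obtained $(1+1/\gamma)^{-2}$. The best ratio we know of is the following.

\begin{theorem}[Fu et al.\ \cite{Fu}]\label{thm:fu}
For $0<\gamma<1$, a monotone $\gamma$-weakly submodular function can be maximized on any matroid with ratio $1-(\gamma/(2-\gamma))^{\gamma^2/(2-2\gamma)}-\epsilon$.
\end{theorem}

For $\eta<1$ we show that our classes are $(1-\eta)$-weakly submodular, and that this constant is sharp. Our ratios exceed what then follows from these results, which cover a larger class. At $\eta=1/2$ they give $0.393$ on uniform matroids and $0.240$ on general ones. On all matroids, we obtain $0.5$ for the spectral class and $0.393$ for the copositive class. For $\eta\ge1$ our classes have no constant $\gamma$.

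\subsubsection{Curvature \& Second-Order Conditions}
\begin{defn}[Primal Curvature \cite{ST}]
For distinct $i,j\notin S$, the primal curvature is $\nabla_f(i,j\mid S)=f_i(S+j)/f_i(S)$. For $S\subseteq T$ and $i\notin T$, the total primal curvature $\Gamma(i\mid T,S)=f_i(T)/f_i(S)$ is the product of the primal curvatures along a chain from $S$ to $T$.
\end{defn}

The largest primal curvature is the elemental curvature $\alpha$ of Wang et al.\ \cite{Wang}, whose ratio decays exponentially in $k$ for $\alpha>1$. If all total primal curvatures are at most $\Gamma$, the ratio $1-e^{-1/\Gamma}-\epsilon$ is attainable on any matroid (see \cite{Fu} and its references). Neither $\alpha$ nor $\Gamma$ is bounded on our classes.

Ghadiri et al.\ \cite{GSS1,GSS2} also bound second derivatives by first derivatives. Their discrete condition is that $f_{ij}(S)$ is at most a constant times $(f_i(S)+f_j(S))/|S|$. It is entrywise and tightens as $S$ grows.

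The closest work is that of Dughmi, Roughgarden and Yan \cite{DRY} on truthful auctions. Their ``negative semi-definite discrete Hessian'' is our spectral condition with $\eta=1$. They verify it for sums of matroid rank functions and show that it makes $F(1-e^{-y})$ concave. Our relaxation extends theirs, but their approximation guarantee relies on submodularity. The plan of bounding an eigenvalue under every conditioning is borrowed from spectral independence \cite{ALO}.

\section{A Ratio from the Spectrum of the Primal Curvature}
We fix $\eta>0$, assume that it is known to the algorithm, and write $\gamma=1-\eta$, which may be zero or negative. Implied constants may depend on $\eta$.

\begin{problem}[Matroid Maximization]\label{prob}
Given a value oracle for $f$ and an independence oracle for a matroid $\cM$ of rank $k\ge1$ on $X$, find a base $S^*$ maximizing $f$.
\end{problem}

\subsection{From One Step to $k$ Steps}\label{sec:local}
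Suppose that $f_i(S)>0$ for all $i\notin S$. Let $K_S$ be the matrix on $X\setminus S$ with zero diagonal and off-diagonal entries $\nabla_f(i,j\mid S)-1$. Since $f_i(S)K_S(i,j)=f_{ij}(S)$ is symmetric, the eigenvalues of $K_S$ are real. The next definition states $\lambda_{\max}(K_S)\le\eta$ in a form that allows zero gains.

\begin{defn}[Spectral and Copositive Curvature]
We say that $f$ has spectral curvature at most $\eta$, written $f\in\cS_\eta$, if for all $S\subseteq X$ and $v\in\R^X$,
\begin{equation}\label{eq:def}
\sum_{i\ne j}v_iv_jf_{ij}(S)\le\eta\sum_iv_i^2f_i(S).
\end{equation}
It has copositive curvature at most $\eta$, written $f\in\cS^+_\eta$, if \eqref{eq:def} holds for all $S$ and all $v\ge0$.
\end{defn}

Sums over $i\ne j$ range over ordered pairs. Both classes are closed under addition, $\cS_\eta\subseteq\cS_\eta^+$, and $\cS_0^+$ consists exactly of the monotone submodular functions.

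The team objective of the introduction, with $w_i>0$, has its smallest gains at $S=\emptyset$. It therefore lies in $\cS_\eta$ exactly when the matrix $(w_{ij}/\sqrt{w_iw_j})$ has no eigenvalue above $\eta$. Adding any monotone submodular function to it then gives a member of $\cS^+_\eta$. The choice $w_1=1$, $w_2=z^2$, $w_{12}=\eta z$ has $\nabla_f(1,2\mid\emptyset)=1+\eta z$, so individual curvatures can be arbitrarily large.

Their products are nevertheless controlled on average, by the numbers
\[a_{k,j}=\prod_{i=1}^{j}\Big(1+\frac{\eta}{k-i}\Big)\quad(0\le j<k),\qquad C_k=\frac1k\sum_{j=0}^{k-1}a_{k,j}.\]

\begin{lemma}\label{lem:C}
We have $1\le C_{k-1}\le C_k\le(1+\eta/k)C_{k-1}$ for $k\ge2$. If $\eta=1$ then $C_k=\sum_{i\le k}1/i$. Otherwise
\[C_k=\frac{1-\pi_k}{1-\eta},\qquad\text{where }\pi_k=\binom{k+\eta-1}{k}=\Theta(k^{\eta-1}).\]
\end{lemma}
\begin{proof}
From $a_{k,j}=(1+\frac{\eta}{k-1})a_{k-1,j-1}$ we get $kC_k=1+(k-1+\eta)C_{k-1}$, and $C_1=1$. Hence $1-\gamma C_k=(1-\gamma/k)(1-\gamma C_{k-1})$, so $1-\gamma C_k=\prod_{i\le k}(1-\gamma/i)=\pi_k$. The recurrence now reads $C_k-C_{k-1}=\pi_{k-1}/k\ge0$. Finally, $\pi_{k-1}=1-\gamma C_{k-1}\le\eta C_{k-1}$ because $C_{k-1}\ge1$.
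\end{proof}

\begin{lemma}\label{lem:local}
Let $f\in\cS^+_\eta$ and let $T$ be a $k$-set disjoint from $S$. Add the elements of $T$ to $S$ in uniformly random order, and let $m_j$ be the expected gain of the $(j+1)$st. Then $m_j/a_{k,j}$ is non-increasing in $j$. In particular,
\begin{equation}\label{eq:global}
f(S\cup T)-f(S)\le C_k\sum_{i\in T}f_i(S).
\end{equation}
\end{lemma}
\begin{proof}
Let $S'$ be the set reached after $j\le k-2$ additions, and let $U=T\setminus S'$ and $u=|U|=k-j$. By \eqref{eq:def} with $v=\one_U$,
\[\sum_{i\ne l\in U}f_i(S'+l)\le(u-1+\eta)\sum_{i\in U}f_i(S').\]
Dividing by $u(u-1)$ and taking expectations gives $m_{j+1}\le(1+\frac{\eta}{k-j-1})m_j$. This is the first claim, and it implies $\sum_jm_j\le kC_km_0$, which is \eqref{eq:global}.
\end{proof}

The quotient $m_j/m_0$ is an average of $j$-step total primal curvatures, weighted by the gains at $S$. The lemma is sharp. On $k$ elements, the function with gains $f_i(S)=a_{k,|S|}$ lies in $\cS_\eta$ and attains equality at $S=\emptyset$.

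\begin{corollary}\label{cor:greedy}
For $f\in\cS_\eta^+$, the greedy algorithm has ratio at least $1-e^{-1/C_k}$ on the $k$-uniform matroid.
\end{corollary}
\begin{proof}
By \eqref{eq:global} and the monotonicity of $C_k$, each of its $k$ steps closes at least a $1/(kC_k)$ fraction of the gap to $f(S^*)$.
\end{proof}

\subsection{Construction of the Relaxation}\label{sec:relax}
On the interval $J=\{u\ge0:\gamma u\le1\}$, which contains $[0,1]$, define
\[\xi(u)=1-(1-\gamma u)^{1/\gamma},\]
read as $1-e^{-u}$ when $\gamma=0$. This function increases and takes values in $[0,1]$. Where $\gamma u<1$, and in particular on $[0,1]$,
\begin{equation}\label{eq:xi}
\xi'=\frac{1-\xi}{1-\gamma u}=(1-\xi)^\eta,\qquad \xi''=-\frac{\eta\,\xi'}{1-\gamma u}.
\end{equation}
Our relaxation is the non-decreasing function $G(y)=F(\xi(y))$ on $J^X$, with $\xi$ applied to each coordinate. We will use the identities
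\begin{equation}\label{eq:F}
(1-x_i)\,\partial_iF(x)=\E f_i(R_x),\qquad(1-x_i)(1-x_j)\,\partial_{ij}F(x)=\E f_{ij}(R_x)\quad(i\ne j).
\end{equation}
They hold because $f_i$ vanishes on sets containing $i$, and $f_{ij}$ on sets containing $i$ or $j$.

\begin{lemma}\label{lem:concave}
If $f\in\cS_\eta$, then $G$ is concave. If $f\in\cS^+_\eta$, then $G$ is concave along non-negative directions.
\end{lemma}
\begin{proof}
By continuity we may assume $\gamma y_i<1$ for all $i$. Given a direction $d$, put $v_i=d_i/(1-\gamma y_i)$ and $R=R_{\xi(y)}$. By \eqref{eq:xi} and \eqref{eq:F}, the second derivative of $G$ along $d$ is
\[\E\Big[\sum_{i\ne j}v_iv_jf_{ij}(R)-\eta\sum_iv_i^2f_i(R)\Big].\]
Now apply \eqref{eq:def}, noting that $v\ge0$ when $d\ge0$.
\end{proof}

For $\eta<1$ we have $\xi(1/\gamma)=1$. Concavity along the ray through $\one_{S^*}$ thus gives
\begin{equation}\label{eq:ray}
G(\one_{S^*}/\gamma)=f(S^*),\qquad G(\one_{S^*})\ge\gamma f(S^*).
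\end{equation}
The next lemma takes the place of \eqref{eq:ray} for larger $\eta$.

\begin{lemma}\label{lem:ray}
Fix $\eta\ge1$ and $\tau>0$. As $k\to\infty$, uniformly over $f\in\cS^+_\eta$,
\[G(\tau\one_{S^*})\ge(\tau-o(1))\,f(S^*)/C_k.\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:local} with $S=\emptyset$ and $T=S^*$. Since $m_i/a_{k,i}$ is non-increasing, a uniformly random $j$-subset of $S^*$ has expected value
\[\sum_{i<j}m_i\ge\frac{f(S^*)}{C_k}\cdot\frac1k\sum_{i<j}a_{k,i}.\]
Fix $0<q<\xi(\tau)$. Uniformly for $i\le qk$, we have $\ln a_{k,i}=-\eta\ln(1-i/k)+O(1/k)$. So for $j=\lfloor qk\rfloor$, the last factor tends to $\int_0^q(1-s)^{-\eta}ds$, which is $\xi^{-1}(q)$ by \eqref{eq:xi}. The random set defining $G(\tau\one_{S^*})$ is uniform given its size, and that size is at least $qk$ with probability $1-o(1)$. Let $q$ tend to $\xi(\tau)$.
\end{proof}

We optimize $G$ by the Frank--Wolfe method or by the continuous greedy method of \cite{CCPV}.

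\begin{lemma}\label{lem:opt}
In randomized time polynomial in $n$ and $1/\epsilon$, one can find a rational $y\in P$ such that
\begin{enumerate}
\item[(a)] $\E G(y)\ge G(\one_{S^*})-\epsilon f(S^*)$, if $f\in\cS_\eta$;
\item[(b)] $\E G(y)\ge(1-e^{-1/\tau})\,G(\tau\one_{S^*})-\epsilon f(S^*)$, if $f\in\cS^+_\eta$ and $\tau\in J$ with $\tau\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Delete the loops of $\cM$. Then \eqref{eq:global} gives $f(X)\le nC_nf(S^*)$, and $C_n$ is polynomially bounded. On $[0,1]^X$ the second partial derivatives of $G$ are $O(f(X))$. Also, $\partial_iG(y)$ is the mean of $\xi'(y_i)(f(R+i)-f(R-i))\in[0,f(X)]$ for $R=R_{\xi(y)}$.

Let $h=1/N$ for an integer $N$. With $\mathrm{poly}(n,N)$ samples we estimate $\grad G(y)$ to expected $\ell_1$ error $hf(X)$. A base $B$ of maximum estimated weight then satisfies
\[\E\langle\grad G(y),\one_B\rangle\ge\langle\grad G(y),\one_{S^*}\rangle-hf(X).\]

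For (a), start at any base and repeat $y\leftarrow y+h(\one_B-y)$ for $N^2$ steps. Concavity gives $\langle\grad G(y),\one_{S^*}-y\rangle\ge G(\one_{S^*})-G(y)$. By Taylor's theorem, a step replaces the gap $\Delta=G(\one_{S^*})-\E G(y)$ by at most $(1-h)\Delta+O(h^2n^2f(X))$.

For (b), start at $0$ and repeat $y\leftarrow y+h\one_B$ for $N$ steps. Writing $\vee$ for the coordinatewise maximum, monotonicity and Lemma~\ref{lem:concave} give
\[G(\tau\one_{S^*})\le G(y\vee\tau\one_{S^*})\le G(y)+\tau\langle\grad G(y),\one_{S^*}\rangle.\]
So a step replaces $\Delta=G(\tau\one_{S^*})-\E G(y)$ by at most $(1-h/\tau)\Delta+O(h^2n^2f(X))$.

In both cases the errors accumulate to $O(hn^2f(X))$, so a polynomial $N$ suffices.
\end{proof}

\subsection{The Ratio on General Matroids}\label{sec:round}
It remains to turn $y\in P$ into a random base $B$ with $\E f(B)\ge G(y)$. We use the distribution given by the Wachspress coordinates of $y$, which are volumes of cones in a polar body \cite{JSWD}. On a uniform matroid this is Sampford's sampling design \cite{Sampford}.

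Let $\sigma(A)=\rk(A)-y(A)$. Suppose that $\sigma(A)=0$ for a proper nonempty set $A$. Then $y$ restricts to points in the base polytopes of $\cM|A$ and $\cM/A$, and a union of bases of these two minors is a base of $\cM$. We split in this way for as long as possible, and round the resulting \emph{pieces} independently. A one-element piece has $y_i\in\{0,1\}$ and needs no rounding.

Consider a larger piece, again denoted by $X$, with $n$ elements and rank $k$. Here $\sigma(A)>0$ for all proper nonempty $A$. In particular $y_i>k-\rk(X-i)\ge0$, so there are no loops. Fix $e_0\in X$ and define
\[\omega(c)=\max_{B\text{ a base}}c(B)-\langle c,y\rangle,\qquad Q=\{c\in\R^X:c_{e_0}=0,\ \omega(c)\le1\}.\]
If $c_{e_1}\ge\dots\ge c_{e_n}$, the greedy algorithm for the weights $c$ shows that
\begin{equation}\label{eq:omega}
\omega(c)=\sum_{m<n}(c_{e_m}-c_{e_{m+1}})\,\sigma(\{e_1,\dots,e_m\}).
\end{equation}
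Thus $Q$ is a bounded convex body of dimension $n-1$.

\begin{defn}[Rounding of a Piece]
Draw $c$ uniformly from $Q$. Output the base $B=\{b_1,\dots,b_k\}$ of maximum $c$-weight, listed by decreasing weight.
\end{defn}

Let $Z_r$ be the span of $\{b_1,\dots,b_r\}$, so that $Z_0=\emptyset$ and $Z_k=X$, and let $L_r=Z_r\setminus Z_{r-1}$. The following computation is a form of Panzer's flag formula for the volume of the polar of a matroid polytope \cite[Sec.~3]{Panzer}.

\begin{lemma}\label{lem:law}
The probability of the ordered base $(b_1,\dots,b_k)$ is proportional to
\[\prod_{r=1}^ky_{b_r}\Big/\prod_{r=1}^{k-1}\sigma(Z_r).\]
\end{lemma}
\begin{proof}
Up to ties, this ordered base is chosen exactly when each $b_r$ is the heaviest element outside $Z_{r-1}$. Equivalently, the differences $c_{b_r}-c_{b_{r+1}}$ for $r<k$, and $c_{b_r}-c_e$ for $r\le k$ and $e\in L_r-b_r$, are non-negative. These $n-1$ differences follow the edges of a spanning tree on $X$, so they form a coordinate system with Jacobian $\pm1$. On this cone,
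\[\omega(c)=\sum_{r<k}\sigma(Z_r)(c_{b_r}-c_{b_{r+1}})+\sum_r\sum_{e\in L_r-b_r}y_e(c_{b_r}-c_e).\]
The cone therefore meets $Q$ in a simplex of volume $\big[(n-1)!\prod_{r<k}\sigma(Z_r)\prod_{e\notin B}y_e\big]^{-1}$. Multiply by the constant $(n-1)!\prod_{e\in X}y_e$.
\end{proof}

We now compare the gains of the elements outside $B$ with the contributions of those inside. The first part of the proof applies the curvature condition to each layer $L_r$. The second part shows that the layers behave, on average, as if each had mass $y(L_r)=1$.

\begin{lemma}\label{lem:exchange}
Let $y\in P$, and let $B$ be the union of the rounded pieces. Let $\phi:2^X\to\R$ and the numbers $\eta_i$ satisfy
\[\sum_{i\ne j}v_iv_j\phi_{ij}(S)\le\sum_i\eta_iv_i^2\phi_i(S)\qquad\text{for all $S$ and all $v\ge0$}.\]
Then
\[\E\sum_{j\notin B}y_j\,\phi_j(B)\le\E\sum_{i\in B}(1-y_i+\eta_iy_i)\,\phi_i(B-i).\]
\end{lemma}
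\begin{proof}
Both sides are sums over the pieces, and the hypothesis is preserved when we fix the outcome on all pieces but one. So it suffices to treat one piece. For a piece $\{i\}$ the claim is either $0\le0$ or $0\le\eta_i\phi_i(B-i)$, and the latter is the hypothesis with $v=\one_{\{i\}}$.

For a larger piece, put $g_r=\phi_{b_r}(B-b_r)$. Choosing any one element from each layer gives an ordered base with the same sets $Z_1,\dots,Z_k$. By Lemma~\ref{lem:law}, conditionally on these sets the $b_r$ are independent, and $b_r=i\in L_r$ with probability $y_i/y(L_r)$.

Fix $r$, condition also on $S=B-b_r$, and write $L=L_r$. The hypothesis, with $v$ equal to $y$ on $L$ and zero elsewhere, gives
\begin{align*}
\E\sum_{j\in L-b_r}y_j\phi_j(B)
&=\frac1{y(L)}\sum_{i\ne j\in L}y_iy_j\big(\phi_j(S)+\phi_{ij}(S)\big)\\
&\le\sum_{j\in L}\frac{y_j}{y(L)}\big(y(L)-y_j+\eta_jy_j\big)\phi_j(S)\\
&=\E\big[\big(y(L)-y_{b_r}+\eta_{b_r}y_{b_r}\big)g_r\big].
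\end{align*}
Remove the conditioning and sum over $r$. It remains to show that $\E\sum_r(y(L_r)-1)g_r=0$.

We have $y(L_r)-1=\sigma(Z_{r-1})-\sigma(Z_r)$ and $\sigma(Z_0)=\sigma(Z_k)=0$. Hence
\[\sum_{r=1}^k(y(L_r)-1)g_r=\sum_{r=1}^{k-1}\sigma(Z_r)(g_{r+1}-g_r).\]
Consider the involution on ordered bases that transposes $b_r$ and $b_{r+1}$. It changes no $Z_s$ other than $Z_r$, so by Lemma~\ref{lem:law} it preserves the product of $\sigma(Z_r)$ with the probability of the ordered base. It also negates $g_{r+1}-g_r$. Each term on the right therefore has expectation zero.
\end{proof}

To use this inequality, we move continuously from the independent set $R_{\xi(y)}$ to $B$. The path is modeled on Johnson's interpolation by thinning and adding Poisson noise \cite{Johnson}.

\begin{theorem}\label{thm:round}
For every matroid, every $y\in P$ and every $f\in\cS^+_\eta$, we have $\E f(B)\ge G(y)$.
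\end{theorem}
\begin{proof}
For $t\in[0,1]$ put $u_i=(1-t)y_i$ and $s_i=t/(1-\gamma u_i)$. Since $\gamma y_i<1$, we have $0\le s_i\le1$. For $T\subseteq X$ define $x^T=x^T(t)$ by
\[x^T_i=\xi(u_i)+t\,\xi'(u_i)\,\one[i\in T].\]
By \eqref{eq:xi}, $t\xi'(u_i)=s_i(1-\xi(u_i))$, so $x^T\in[0,1]^X$. Let $\Psi(t)=\E F(x^B(t))$. Then $\Psi(0)=G(y)$ and $\Psi(1)=\E f(B)$, and we show that $\Psi$ is non-decreasing.

Fix $t\in(0,1)$ and let $\phi(T)=F(x^T)$. For distinct $i,j\notin T$, multilinearity and \eqref{eq:F} give
\[\phi_i(T)=s_i\,\E f_i(R_{x^T}),\qquad\phi_{ij}(T)=s_is_j\,\E f_{ij}(R_{x^T}).\]
Apply \eqref{eq:def} at $R_{x^T}$ to the vector with entries $s_iv_i\one[i\notin T]$ and take expectations. This shows that $\phi$ satisfies the hypothesis of Lemma~\ref{lem:exchange} with $\eta_i=\eta s_i$.

Next, \eqref{eq:xi} gives $t\xi''(u_i)=-\eta s_i\xi'(u_i)$, and so
\[\frac{d}{dt}x^B_i=\xi'(u_i)\cdot\begin{cases}1-y_i+\eta s_iy_i,&i\in B,\\-y_i,&i\notin B.\end{cases}\]
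Moreover $t\xi'(u_i)\,\partial_iF(x^B)=\phi_i(B-i)$ for every $i$. Therefore
\[t\,\Psi'(t)=\E\Big[\sum_{i\in B}(1-y_i+\eta s_iy_i)\phi_i(B-i)-\sum_{j\notin B}y_j\phi_j(B)\Big],\]
which is non-negative by Lemma~\ref{lem:exchange}.
\end{proof}

We can now assemble the ratio.

\begin{theorem}\label{thm:main}
Fix $\eta,\epsilon>0$. There are randomized polynomial-time algorithms for Problem~\ref{prob}, on arbitrary matroids, with $\E f(B)\ge(1-\epsilon)\rho\,f(S^*)$, where
\[\rho=\begin{cases}1-\eta&\text{on }\cS_\eta,\text{ if }\eta<1,\\1-e^{-(1-\eta)}&\text{on }\cS^+_\eta,\text{ if }\eta<1,\\1/C_k&\text{on both classes, if }\eta\ge1.\end{cases}\]
\end{theorem}
\begin{proof}
We first find $y\in P$ with $\E G(y)\ge(1-\epsilon/2)\rho f(S^*)$, using Lemma~\ref{lem:opt} with accuracy $\epsilon\rho/4$. In the first case, use part (a) and \eqref{eq:ray}. In the second, use part (b) with $\tau=1/\gamma$ and \eqref{eq:ray}. In the third, use part (b) and Lemma~\ref{lem:ray}, with a constant $\tau\ge1$ such that $\tau(1-e^{-1/\tau})\ge1-\epsilon/8$. This last choice works once $k$ exceeds a constant, and for smaller $k$ we enumerate all bases instead.

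By Theorem~\ref{thm:round}, it now suffices to sample $B$ within total variation distance $\epsilon\rho/2$. The pieces are found by minimizing the submodular function $\sigma$ over sets containing $i$ but not $j$, for all pairs $i,j$. On a piece, let $\sigma_0$ be the minimum of $\sigma$ over proper nonempty sets. It is at least the reciprocal of the common denominator of $y$, so $\log(1/\sigma_0)$ is polynomially bounded. By \eqref{eq:omega}, when $c_{e_0}=0$,
\[\sigma_0\|c\|_\infty\le\omega(c)\le2n\|c\|_\infty.\]
Membership in $Q$ is decided by the greedy algorithm. Finally, a convex body with a membership oracle, lying between given concentric balls of radii $r_1<r_2$, can be sampled within total variation $\delta$ of uniform in time polynomial in the dimension, $\log(r_2/r_1)$ and $1/\delta$ \cite{DFK,KLS}.
\end{proof}

Since $\cS^+_0\subseteq\cS^+_\eta$, letting $\eta\to0$ in the second case recovers the ratio $1-1/e$ for submodular functions on matroids.

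\subsection{Optimality of the Ratio}\label{sec:hard}
As in \cite{NW,HFWK}, we hide a valuable $k$-set $O$ among many other elements. Fix $0<\delta\le1/2$, and put $\ell=\lfloor\delta k\rfloor$, $k'=k-\ell$ and $M=n^{3/4}$. For a set $S$, write $j=|S\cap O|$ and $m=|S\setminus O|$.

\begin{lemma}\label{lem:hide}
Let $n\ge(2k)^{20}$. Suppose that $f^0$ does not depend on $O$, and that $f^O(S)=f^0(S)$ whenever $j\le\ell$ or $m\ge M$. Run an algorithm making at most $n^{\delta k/10}$ queries on $f^O$, for a uniformly random $k$-set $O$. Except with probability $2n^{-\delta k/10}$, its output $S$ has $f^O(S)=f^0(S)$.
\end{lemma}
\begin{proof}
The functions can differ at a fixed $S$ only if $|S|\le2M$ and $j\ge\ell+1$. This has probability at most $(2Mk/n)^{\ell+1}\le n^{-\delta k/5}$. Fix the random bits of the algorithm, and take a union bound over the queries and the output of its run on $f^0$. If the functions agree on all these sets, the two runs coincide.
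\end{proof}

Both of our instances use the extremal gains of Lemma~\ref{lem:local}, delayed by $\ell$ steps. For $0\le j<k$ put $c_j=a_{k',\max(j-\ell,0)}$, and let $W=\sum_{j<k}c_j=\ell+k'C_{k'}$. Then
\begin{equation}\label{eq:c}
0\le c_{j+1}-c_j\le\frac{\eta\,c_j}{k-j-1}\qquad(j\le k-2).
\end{equation}
Large queries are usually made uninformative by truncating the function, but truncation does not preserve $\cS_\eta$. For that class we instead let the bonus of $O$ fade slowly as $m$ grows.

\begin{theorem}\label{thm:hard}
Fix $\eta,\epsilon>0$ and one of the classes $\cS_\eta$, $\cS^+_\eta$, and let $\rho$ be as in Theorem~\ref{thm:main}. There are constants $\kappa,K>0$ such that the following holds for $k\ge K$ and $n\ge k^K$. No randomized algorithm making at most $n^{\kappa k}$ value queries has expected ratio $(1+\epsilon)\rho$ for the class on the $k$-uniform matroid with $n$ elements.
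\end{theorem}
\begin{proof}
We take $\delta$ small in terms of $\eta$ and $\epsilon$, then $\kappa=\delta/10$, and then $K$ large.

\emph{The spectral class.} Let $\beta(j)=\sum_{i<j}(c_i-1)$ and $\chi(m)=\max(1-m/M,0)^2$, and define
\[f^O(S)=|S|+(1-\delta)\chi(m)\beta(j),\qquad f^0(S)=|S|.\]
These satisfy the hypothesis of Lemma~\ref{lem:hide}. The first and second differences of $\chi$ have absolute value at most $2/M$ and $2/M^2$, and $\beta(j),c_j\in[0,W]$. Since $W$ is polynomially bounded in $k$, for large $K$ we have
\begin{equation}\label{eq:n}
\frac{2W}{M}\le\frac12,\qquad\frac{2W\sqrt{kn}}{M}+\frac{2Wn}{M^2}\le\eta\delta.
\end{equation}

Fix $S$ and let $\theta=(1-\delta)\chi(m)$. An element of $O\setminus S$ has gain $1+\theta(c_j-1)\ge\delta+\theta c_j$. An element outside $O\cup S$ has gain at least $1-2W/M\ge\delta$. Thus $f^O$ is monotone. Given $v\in\R^X$, let $v'$ and $v''$ be its restrictions to $O\setminus S$ and $X\setminus(O\cup S)$, and put $V=\|v'\|_2^2+\|v''\|_2^2$. The right side of \eqref{eq:def} is at least $\eta\theta c_j\|v'\|_2^2+\eta\delta V$, where terms involving $v'$ are absent if $j=k$. The left side has three parts.
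\begin{itemize}
\item Pairs inside $O\setminus S$ have second difference $\theta(c_{j+1}-c_j)$. Since $\sum_{i\ne l}v'_iv'_l\le(k-j-1)\|v'\|_2^2$, by \eqref{eq:c} they contribute at most $\eta\theta c_j\|v'\|_2^2$.
\item Mixed pairs contribute at most $(4W/M)\|v'\|_1\|v''\|_1\le(2W\sqrt{kn}/M)V$.
\item The remaining pairs contribute at most $(2W/M^2)\|v''\|_1^2\le(2Wn/M^2)V$.
\end{itemize}
By \eqref{eq:n}, $f^O\in\cS_\eta$.

Lemma~\ref{lem:C} gives $C_k\le e^{\eta\ell/k'}C_{k'}\le e^{2\eta\delta}C_{k'}$. Hence
\[f^O(O)\ge(1-\delta)W\ge(1-\delta)^2e^{-2\eta\delta}\,kC_k,\]
whereas $f^0\le k$ on feasible sets. By Lemma~\ref{lem:hide}, for some $O$ the expected ratio is at most
\[\frac{e^{2\eta\delta}}{(1-\delta)^2\,C_k}+2n^{-\delta k/10}.\]
For $\eta<1$ we have $1/C_k\to1-\eta$. So this proves the theorem for $\cS_\eta$ with any $\eta$, and therefore also for $\cS^+_\eta$ with $\eta\ge1$.

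\emph{The copositive class with $\eta<1$.} Let $\lambda=1-1/(k'C_{k'})$ and define
\[d_j=(1-\lambda)\lambda^{\min(j,\ell)}c_j,\qquad r(j)=1-\sum_{i<j}d_i,\qquad g(S)=1-r(j)\lambda^m.\]
The sequence $r$ decreases, with $r(j)=\lambda^j$ for $j\le\ell$ and $r(k)=0$. So $g$ is monotone. An element outside $O\cup S$ has gain $(1-\lambda)r(j)\lambda^m$, which never increases with $S$. All second differences involving such an element are therefore non-positive. Inside $O\setminus S$ the gains are $d_j\lambda^m$, and by \eqref{eq:c} the second differences are at most $\eta d_j\lambda^m/(k-j-1)$. Hence $g\in\cS^+_\eta$.

Now put $f^O=\min(g,1-\delta)$ and $f^0(S)=\min(1-\lambda^{|S|},1-\delta)$. Given $S$, call $i$ saturated if $g(S+i)\ge1-\delta$. If $i$ is saturated, then $f^O_{il}(S)=-f^O_l(S)\le0$ for all $l\ne i$. On the unsaturated elements, $f^O_i(S)=g_i(S)$ and $f^O_{il}(S)\le g_{il}(S)$. Applying \eqref{eq:def} for $g$, with the saturated coordinates of $v\ge0$ set to zero, shows that $f^O\in\cS^+_\eta$.

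For large $K$ we have $\lambda^M\le\delta$, so Lemma~\ref{lem:hide} applies. Since $f^O(O)=1-\delta$, for some $O$ the expected ratio is at most $(1-\lambda^k)/(1-\delta)+2n^{-\delta k/10}$. As $k\to\infty$ this tends to $(1-e^{-\gamma/(1-\delta)})/(1-\delta)$, which is below $(1+\epsilon)\rho$ for small $\delta$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:hard}, with Lemma~\ref{lem:C}, establish Table~\ref{tab}. They also show, by Corollary~\ref{cor:greedy}, that the greedy algorithm is asymptotically optimal on uniform matroids for $\cS^+_\eta$ with any $\eta$, and for $\cS_\eta$ with $\eta\ge1$.

\section{Conclusion \& Future Work}\label{sec:end}
A bound $\eta$ on the spectrum of the primal curvature permits a constant ratio exactly when $\eta<1$, and that ratio is $1-\eta$. In both classes and for every $\eta$, general matroids admit the same asymptotic ratio as uniform ones.

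Several questions remain. We have not determined the ratio of the greedy algorithm on $\cS_\eta$ for $\eta<1$. On uniform matroids of large rank it lies between $1-e^{-(1-\eta)}$ and $1-\eta$. Our rounding samples from a convex body, and a fast combinatorial sampler for the distribution in Lemma~\ref{lem:law} would make it more practical. Finally, we have treated only deterministic objectives. The proof of Lemma~\ref{lem:local} reorders the optimal solution at random, which cannot be done for a policy, so the adaptive primal curvature of \cite{ST} will need a different argument.

\end{document}
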